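\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathcal L}
\newcommand{\essinf}{\operatorname{ess\,inf}}

\title{\Large\bf WHERE A GAIN-ONLY OPERATOR\\ HAS TO READ THE PLANT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gain-only neural operator maps the coefficients of a PDE to the gain of a static linear boundary feedback. We ask on which part $E$ of the domain it has to read these coefficients, if the gain is only required to stabilize. For $u_t=u_{xx}+\lambda(x)u$ on $(0,1)$, with Dirichlet or Neumann conditions and actuation at $x=1$, let $B^*(E)$ be the supremum of the bounds $B$ such that all plants with $\|\lambda\|_\infty\le B$ are stabilized by gains depending only on $\lambda|_E$. We prove that
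\[
B^*(E)=\kappa/(\essinf E)^2
\]
for every set $E$ of positive measure. The constant $\kappa\in(0,\infty)$, whose value we do not determine, depends only on the type of boundary conditions. Thus an arbitrarily short window at the uncontrolled end suffices for every $B$, while all the rest of the domain does not. On bounded classes of Lipschitz coefficients, the window can be replaced by finitely many point sensors, whose number does not depend on the Lipschitz constant. For a hyperbolic PIDE, in contrast, no set of positive measure can be left unread if arbitrarily large coefficient bounds are to be handled.

\medskip
\noindent{\bf Keywords} PDE control, neural operators, gain operator, sensor placement, simultaneous stabilization, parabolic systems

\noindent{\bf MR Subject Classification} 35Q93, 93C20, 93D15, 93D21
\end{abstract}

\section{Introduction}

\subsection{Gain operators and their inputs}
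A neural operator such as a DeepONet~\cite{Lu} can store a backstepping design. After training, it returns the kernel for a new plant from samples of the plant's coefficients~\cite{BSK,KBS}. Vazquez and Krstic~\cite{VK} showed, for hyperbolic and reaction-diffusion plants, that it is enough to learn the gain, which is a trace of the kernel. Gain approximation has since been carried over to Fredholm backstepping~\cite{BKS}.

The designs approximated in these works use the coefficients on the whole domain. For a full kernel this is unavoidable: in the reaction-diffusion case, the diagonal $K(x,x)=-\frac12\int_0^x(\lambda+c)$ determines the coefficient $\lambda$. A network that returns only a gain, however, is not tied to any kernel, and its output only has to stabilize. Since~\cite{VK} discards most of the output of the operator, it is natural to ask how much of the input can be discarded.

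By a \emph{gain operator} we mean any map from a class of coefficients to feedback gains. No continuity or network structure is assumed. The operator \emph{reads only} the measurable set $E\subset[0,1]$ if it assigns the same gain to coefficients that agree almost everywhere on $E$. It is \emph{stabilizing} if each plant of the class is exponentially stable in $L^2$ under its assigned gain. Throughout, coefficients are real and time-invariant, and feedback laws are static and linear, with real gains in $L^2$.

\subsection{Contribution of this work}
For the Dirichlet and Neumann reaction-diffusion plants of~\cite{VK}, let $B^*(E)$ be the supremum of the numbers $B$ for which the class $\|\lambda\|_\infty\le B$ has a stabilizing gain operator that reads only $E$. Our main result, Theorem~\ref{th-main}, is that for $|E|>0$
\begin{equation}\label{eq-law}
B^*(E)=\frac{\kappa}{(\essinf E)^2},\qquad 0<\kappa<\infty,
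\end{equation}
with one constant $\kappa$ for each of the two types of boundary conditions. The size and shape of $E$ play no role. Knowing $\lambda$ on $[a,1]$ gives exactly the same threshold as knowing it on an arbitrarily short interval that starts at $a$.

The lower bound in (\ref{eq-law}) comes from a construction (Theorem~\ref{th-pos}). Given $B$ and a decay rate, it yields an operator of DeepONet form with polynomial branch functions. Both its sensors and the support of its gain can be confined to any interval close enough to the uncontrolled end. Under a Lipschitz bound on $\lambda$ the sensors are point values, and only their positions, not their number, depend on that bound. These gains are not backstepping gains, and no kernel equation is solved to obtain them.

The upper bound rests on an obstruction (Theorem~\ref{th-neg}). If $\lambda=B$ on $(0,a)$ and $a\sqrt B$ exceeds an absolute constant, then every gain fails after some Lipschitz change of $\lambda$ that is confined to $[0,a]$ and, in the units of that layer, is exponentially small in $a\sqrt B$.

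The hyperbolic PIDE of~\cite{VK} behaves differently. To handle all bounds, an operator must read its recirculation coefficient almost everywhere (Theorem~\ref{th-hyp}).

These results concern the information that a gain requires. Our gains come from nested difference quotients and can be very large. We do not estimate their size, the overshoot, or the tolerated approximation error.

\subsection{Comparison with earlier approaches}
The earlier designs known to us use the whole coefficient~\cite{SK,KBS,VK}, identify it online by a nonlinear dynamic law~\cite{SKbook}, or treat it as a small perturbation. We have not found the dependence on $E$ studied before.

The closest work is that of Karafyllis and Krstic~\cite{KK}. They give static boundary gains that tolerate uncertain terms below a small-gain bound, and they prove that the input-to-state gain cannot be made arbitrarily small. This limits the small-gain method, but it does not produce a real, time-invariant reaction coefficient that destabilizes a given gain. Nor can such a coefficient be found by discretizing. The standard finite-difference model is a strict-feedback system, and bounded uncertainty in such a system is dominated by a single linear gain~\cite{TB}.

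Several of our tools are classical. They include high-gain stabilization of uncertain minimum-phase plants~\cite{Kw}, the exchange of time and space derivatives used in flatness-based control~\cite{LMR}, and the implementation of derivative feedback by differences, which in~\cite{SF} are taken in time. The conformal map in Section~\ref{sect-hyp} is the device of~\cite{KT} for real uncertain parameters. It requires a characteristic function that is affine in the uncertainty, which fails for reaction-diffusion plants. Lemma~\ref{lem-bounds} provides a substitute.

\subsection{Structure of this paper}
Section~\ref{sect-hyp} treats the hyperbolic plant, for which the argument is short. Section~\ref{sect-pos} constructs gains for both reaction-diffusion plants at once. Section~\ref{sect-neg} proves the obstruction and deduces (\ref{eq-law}). Section~\ref{sect-concl} lists open questions.

\section{1-D hyperbolic PIDE}\label{sect-hyp}
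Consider the PIDE of~\cite{VK} with its Volterra term set to zero,
\begin{equation}\label{eq-hyp}
u_t=u_x+g(x)u(0,t),\qquad u(1,t)=\int_0^1k(x)u(x,t)\,dx .
\end{equation}
Backstepping stabilizes it when all of $g$ is known.

\begin{theorem}\label{th-hyp}
If $[0,1]\setminus E$ has positive measure, then for all sufficiently large $B$ no gain operator that reads only $E$ stabilizes (\ref{eq-hyp}) for all $g\in L^\infty(0,1)$ with $\|g\|_\infty\le B$.
\end{theorem}

\begin{proof}
Choose $\tau\in(0,2/3)$ such that $A=[\tau,3\tau/2]\setminus E$ has positive measure, and let $T=\min\{1,3\tau\}$. If the operator exists, one gain $k$ stabilizes all the plants $g=\theta B\mathbf 1_A$ with $-1\le\theta\le1$. Inserting $u=e^{st}\big(e^{sx}-\int_0^xe^{s(x-y)}g(y)dy\big)$ in the boundary condition shows that
\[
\psi(0,s)\ne\theta B\int_A\psi(y,s)\,dy\quad\text{for }\Re s>0,\qquad
\psi(y,s):=e^{s(1-y)}-\int_y^1k(x)e^{s(x-y)}dx .
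\]
Hence $p(s)=B\int_A\psi(y,s)dy/\psi(0,s)$ is holomorphic in $\Re s>0$ and omits $(-\infty,-1]\cup[1,\infty)$. The function $\omega=p/(1+\sqrt{1-p^2})$ is therefore holomorphic there, with $|\omega|<1$.

As $\Re s\to\infty$, we have $\psi(0,s)=e^s(1+o(1))$ and $\psi(y,s)=e^{-sy}\psi(0,s)+O(1)$, uniformly in $y$ and $\Im s$. Since $\omega=p/2+O(p^3)$, the function
\[
e^{Ts}\Big(\omega(s)-\frac B2\int_Ae^{-sy}dy\Big)
\]
is bounded in $\Re s>0$. By the Paley--Wiener theorem, $\omega(s)/(s+1)$ is the Laplace transform of a function $w$ with $\|w\|_{L^2}^2\le1/2$ and
\[
w(t)=\frac B2\int_Ae^{y-t}dy\ge\frac{B|A|}{2e}\qquad\text{for a.e. }t\in(3\tau/2,T).
\]
Thus $B^2|A|^2(T-3\tau/2)\le2e^2$, which bounds $B$.
\end{proof}

\section{Reaction-diffusion equation}\label{sect-pos}
Consider now the plant
\begin{equation}\label{eq-plant}
u_t=u_{xx}+\lambda(x)u,\qquad 0<x<1,
\end{equation}
where $\lambda$ lies in $\Lambda_B=\{\lambda\in L^\infty(0,1;\mathbb R):\|\lambda\|_\infty\le B\}$. The closed-loop boundary conditions are
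\begin{align}
u(0,t)&=0,& u(1,t)&=\int_0^1ku\,dx &&\text{(Dirichlet case)},\label{eq-D}\\
u_x(0,t)&=0,& u_x(1,t)&=q\,u(1,t)+\int_0^1ku\,dx &&\text{(Neumann case)}.\label{eq-N}
\end{align}
In the Neumann case, the real number $q$ is part of the gain. For scaling arguments we also consider the same system on an interval $(0,L)$.

\subsection{The characteristic function and the constant $\kappa$}
Let $\varphi_\lambda(x,s)$ solve $\varphi''=(s-\lambda)\varphi$, with $(\varphi,\varphi')(0)=(0,1)$ in the Dirichlet case and $(1,0)$ in the Neumann case. Set $\nu=1$ and $\nu=0$, respectively. The feedback condition on $(0,L)$ reads $\Gamma u=0$, where, respectively,
\[
\Gamma v=v(L)-\int_0^Lkv,\qquad \Gamma v=v'(L)-qv(L)-\int_0^Lkv .
\]
The closed-loop eigenvalues are the zeros of the entire function $\Delta_\lambda(s)=\Gamma\varphi_\lambda(\cdot,s)$.

Write $\HH=\{\Re s\ge0\}$ and $z=\sqrt s$, so that $\Re z\ge|z|/\sqrt2$ on $\HH$. In this section, $o(1)$ and $\sim$ refer to $|s|\to\infty$ in $\HH$, uniformly for $\|\lambda\|_\infty\le B$. We use the standard estimates~\cite[Chapter 1]{PT}
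\begin{gather}
|\varphi_\lambda(x,s)|+\frac{|\varphi_\lambda'(x,s)|}{1+|z|}\le \frac{Ce^{x|\Re z|}}{(1+|z|)^{\nu}}\qquad(s\in\mathbb C),\label{eq-basic}\\
\varphi_\lambda(x,s)\sim\tfrac12z^{-\nu}e^{xz},\qquad \varphi_\lambda'(x,s)\sim\tfrac12z^{1-\nu}e^{xz}\qquad(x>0\text{ fixed}).\label{eq-asym}
\end{gather}
They show that $\Delta_\lambda$ has order at most $1/2$ and that
\begin{equation}\label{eq-growth}
\Delta_\lambda(s)\sim\tfrac12z^{1-2\nu}e^{Lz}.
\end{equation}
By the Arzel\`a--Ascoli theorem, the map $(\lambda,s)\mapsto\varphi_\lambda(\cdot,s)\in C^1$ is continuous when $\Lambda_B$ carries its compact weak-$*$ topology. A continuous function of $(\varphi_\lambda,s)$ with no zero on $\Lambda_B\times\HH$ is therefore bounded away from zero for bounded $s\in\HH$. We refer to this fact as \emph{compactness}.

For $L=1$, set $\varpi(s)=(1+|z|)^{1-2\nu}e^{\Re z}$. Let $d_\lambda$ be the characteristic function of the zero gain, that is, $\varphi_\lambda(1,s)$ or $\varphi_\lambda'(1,s)$.

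\begin{lemma}\label{lem-stab}
Let $L=1$, $q=0$ and $\lambda\in\Lambda_B$, and suppose that $|\Delta_\lambda|\ge\delta\varpi$ on $\HH$ for some $\delta>0$. Then the closed loop defines an exponentially stable analytic semigroup on $L^2(0,1)$, with stability constants that depend only on $B$, $\delta$ and a bound for $\|k\|_{L^2}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the closed-loop operator. If $v$ solves $(s-\lambda)v-v''=f$ and satisfies the boundary condition at $0$, then
\[
(s-\mathcal A)^{-1}f=v-\varphi_\lambda\,\Gamma v/\Delta_\lambda .
\]
By (\ref{eq-basic}), $|\varphi_\lambda/\Delta_\lambda|\le C$ on $\HH$. For bounded $s$, take $v$ with zero Cauchy data at $0$. For large $s\in\HH$, take $v=(s-\mathcal A_0)^{-1}f$, where $\mathcal A_0\le B$ is the self-adjoint operator with zero gain. In that case $\|v\|_{L^2}\le C\|f\|_{L^2}/|s|$ and $\Gamma v=-\int kv$. Hence $\|(s-\mathcal A)^{-1}\|\le C/(1+|s|)$ on $\HH$. A Neumann series extends this bound to a sector of half-angle greater than $\pi/2$ with negative vertex. Since $\mathcal A$ is densely defined, the generation theorem for analytic semigroups gives the claim.
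\end{proof}

Call a pair $(a,B)$ of positive numbers \emph{feasible} if, for some $L>a$, a single gain on $(0,L)$ makes $\Delta_\lambda$ zero-free on $\HH$ for all $\lambda$ with $|\lambda|\le B$ on $(0,a)$ and $\lambda=0$ on $(a,L)$. Feasibility is preserved when $B$ decreases, and by scaling it depends only on $a^2B$. Define
\begin{equation}\label{eq-kappa}
\kappa=\sup\{a^2B:\ (a,B)\text{ is feasible}\}.
\end{equation}
Every pair with $a^2B<\kappa$ is then feasible.

Let $\kappa_0=\pi^2$ in the Dirichlet case and $\kappa_0=\pi^2/4$ in the Neumann case. Taking $k=0$ and $L$ close to $a$, with $q$ large and negative in the Neumann case, shows that $\kappa\ge\kappa_0$. Finiteness of $\kappa$ is proved in Section~\ref{sect-neg}.

\subsection{Feedback law design with time derivatives at one point}
We first allow the feedback to use finitely many time derivatives of $u$ and $u_x$ at a point $a$. Such a law needs no knowledge of $\lambda$ beyond its bound.

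\begin{lemma}\label{lem-design}
Let $0<a<1$ and $a^2B<\kappa$. There are real polynomials $P_1,P_2$, a real function $k_0\in L^2(0,a)$ and $\delta>0$ such that
\[
D_\lambda(s)=d_\lambda(s)+P_1(s)\varphi_\lambda(a,s)+P_2(s)\varphi_\lambda'(a,s)-\int_0^ak_0\varphi_\lambda\,dx
\]
satisfies $|D_\lambda|\ge\delta\varpi$ on $\HH$ for all $\lambda\in\Lambda_B$. If $a^2B<\kappa_0$, one can take $P_2=0$ and $k_0=0$.
\end{lemma}

\begin{proof}
We drop the index $\lambda$. All choices below are uniform over $\Lambda_B$.

\emph{Step 1: a minimum-phase output.} We construct $Y=Y_0+Y_1$, where $Y_0=p_1(s)\varphi(a)+p_2(s)\varphi'(a)$ with real polynomials $p_i$ and $Y_1=-\int_0^ak\varphi$, such that
\begin{equation}\label{eq-Y}
Y\ne0\text{ on }\HH,\qquad Y_0\sim c_0z^je^{az},\qquad Y_1=o(Y_0),
\end{equation}
for some $c_0>0$ and some integer $j$. If $a^2B<\kappa_0$, take $Y=Y_0=\varphi(a)$. Its zeros are the eigenvalues of a self-adjoint problem on $(0,a)$, and they are at most $B-\kappa_0/a^2<0$.

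In general, let $\Gamma$ on $(0,L)$ be given by the feasibility of $(a,B)$, and let $l=L-a$. If $\lambda$ is replaced by $0$ beyond $a$, the solution at $a+y$ becomes
\[
\alpha_+e^{zy}+\alpha_-e^{-zy},\qquad \alpha_\pm=\tfrac12\big(\varphi(a)\pm\varphi'(a)/z\big).
\]
Let $\varphi^{[n]}$ equal $\varphi$ on $[0,a]$ and $\alpha_+(1+zy/n)^n+\alpha_-(1-zy/n)^n$ at $a+y$, for $0\le y\le l$. Set $Y=\Gamma\varphi^{[n]}$. The coefficients of $\varphi(a)$ and $\varphi'(a)$ are even real polynomials in $z$, so $Y$ has the required form.

Put $V=\alpha_+(1+zl/n)^n$ in the Dirichlet case and $V=\alpha_+z(1+zl/n)^{n-1}$ in the Neumann case. By (\ref{eq-basic})--(\ref{eq-asym}), both $\alpha_-$ and $Y_1$ are $o(\alpha_+)$. For $s\in\HH\setminus\{0\}$ we also have $|1-zy/n|\le|1+zy/n|$ and
\[
\frac{|1+zl/n|}{|z|}\le\frac1{|z|}+\frac ln,\qquad
\partial_y\log|1+zy/n|^n=\Re\frac1{1/z+y/n}\ge\frac{1}{\sqrt2\,(1/|z|+l/n)} .
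\]
It follows that $Y/V\to1$ as $\min\{n,|z|\}\to\infty$. Fix $S$ such that $|Y/V-1|\le1/2$ for $|s|\ge S$ and all large $n$. For $|s|\le S$, the function $Y$ converges uniformly, as $n\to\infty$, to the characteristic function on $(0,L)$, which is bounded away from zero by compactness. So $Y\neq0$ on $\HH$ for some large $n$, which we fix. As $|s|\to\infty$, the ratio $Y/V$ tends in the two cases to
\[
1-\int_0^lk(a+y)(y/l)^ndy,\qquad 1-\frac ln\Big(q+\int_0^lk(a+y)(y/l)^ndy\Big).
\]
This limit is real, and hence at least $1/2$. This proves (\ref{eq-Y}).

\emph{Step 2: compensating the diffusion between $a$ and $1$.} Let $\mu_i=(i\pi/(1-a))^2$ and $\Pi_J(s)=\prod_{i>J}(1+s/\mu_i)$. Fix the integer $r$ for which $p:=2-2\nu-j+2r$ equals $1$ or $2$. For $J>|r|$, let
\[
Q_J=(1+s/\mu_J)^{J-r}\,\Pi_J .
\]
Both $\Pi_J$ and $Q_J$ have modulus at least $1$ on $\HH$, and both tend to $1$ locally uniformly as $J\to\infty$. By (\ref{eq-Y}) and compactness, we can fix $J$ so that $Z=Q_JY_0+Y_1$ has no zero in $\HH$.

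The product formula for $\sinh$ gives $Q_J\sim c_1z^{-2r-1}e^{(1-a)z}$, and thus $d/Z\sim c_2z^p$, with $c_1,c_2>0$. Hence $|\arg(d/Z)|\le3\pi/4$ for large $s\in\HH$, while $d/Z$ is bounded for the remaining $s\in\HH$. We can therefore fix $K>0$ such that $d+KZ$ has no zero in $\HH$.

\emph{Step 3: truncation.} For $J'>J$, the quotient $Q_J/\Pi_{J'}$ is a real polynomial. Let
\[
D=d+K\,(Q_J/\Pi_{J'})\,Y_0+KY_1 .
\]
Since $|\Pi_{J'}|\ge1$, there is $S'$, independent of $J'$, such that $|D-d|\le|d|/2$ and $|d|\ge\varpi/4$ for $|s|\ge S'$. For $|s|\le S'$, we have $D\to d+KZ$ uniformly as $J'\to\infty$. By compactness, a large $J'$ gives the claim.
\end{proof}

\subsection{Approximation of the time derivatives by a DeepONet gain}
The equation turns a time derivative at $x$ into a second space derivative, at the cost of reading $\lambda$ at $x$. We use this to realize the preceding law by an operator of DeepONet form,
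\begin{equation}\label{eq-net}
\mathcal K(\lambda)(x)=\sum_{i=1}^mb_i\big(\sigma_1(\lambda),\dots,\sigma_m(\lambda)\big)\,t_i(x).
\end{equation}
Here the $b_i$ are real polynomials and $t_i\in C_c^\infty(I)$, where $I\subset(0,1)$ is an open interval containing $a$. We consider two settings for the class $\Lambda$ of plants and the sensors $\sigma_i$.
\begin{itemize}
\item[(A)] \emph{Averages.} Here $\Lambda=\Lambda_B$, the point $a$ is a Lebesgue density point of $E$, and $\sigma_i(\lambda)=\int_{E\cap I}w_i\lambda$ with continuous weights $w_i$.
\item[(P)] \emph{Point values.} Here $\Lambda$ consists of the $\lambda\in\Lambda_B$ with Lipschitz constant at most a given $B'$, and $\sigma_i(\lambda)=\lambda(x_i)$ with $x_i\in I$.
\end{itemize}

\begin{lemma}\label{lem-approx}
Let $P_1,P_2$ be real polynomials of degree at most $n$, and let $\epsilon>0$. In either setting there is an operator (\ref{eq-net}) with $m=2\cdot3^n$ such that, for all $\lambda\in\Lambda$ and $s\in\HH$,
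\[
\Big|P_1(s)\varphi_\lambda(a,s)+P_2(s)\varphi_\lambda'(a,s)+\int_0^1\mathcal K(\lambda)\varphi_\lambda\,dx\Big|\le\epsilon\,\varpi(s).
\]
\end{lemma}

\begin{proof}
Shrink $I$ so that $\sup I<1$. By (\ref{eq-basic}), for each $j$ the functions $s^j\varphi$, $s^j\varphi'$ and $s^j\varphi''$ are bounded by $C_j\varpi(s)$ on $I\times\HH$. All limits below are taken after division by $\varpi$, uniformly on $\Lambda\times\HH$.

Call a point of $I$ \emph{good} if it is a density point of $E$ in setting (A); in setting (P) all points are good. Almost every point of $E$ is a density point. Hence, for every good $x$, there are arbitrarily small $\eta>0$ such that $x+\eta$ and $x-\eta$ are both good. We let $\eta\to0$ through such values.

With $\Theta(y)=\eta^{-2}\max\{\eta-|y-x|,0\}$, which has integral $1$,
\[
\frac{\varphi(x+\eta)-2\varphi(x)+\varphi(x-\eta)}{\eta^2}=\int\Theta(y)\,(s-\lambda(y))\,\varphi(y)\,dy .
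\]
Let $\sigma(\lambda)=\int_E\Theta\lambda$ in (A) and $\sigma(\lambda)=\lambda(x)$ in (P). At a good point, $\sigma(\lambda)-\int\Theta\lambda\to0$ uniformly on $\Lambda$. Therefore, for each $j\ge0$,
\begin{equation}\label{eq-reduce}
s^{j+1}\varphi(x)-s^j\Big[\frac{\varphi(x+\eta)-2\varphi(x)+\varphi(x-\eta)}{\eta^2}+\sigma(\lambda)\varphi(x)\Big]\longrightarrow0 .
\end{equation}

First replace $\varphi'(a)$ by $(\varphi(a+\eta)-\varphi(a))/\eta$. With an arbitrarily small error, this turns $P_1\varphi(a)+P_2\varphi'(a)$ into a sum $\sum_xp_x(s)\varphi(x)$ over two good points, with polynomials $p_x$ of degree at most $n$.

Suppose now that we have such a sum over finitely many good points, and that the coefficients of the $p_x$ are polynomials in the sensors introduced so far. These coefficients are bounded on $\Lambda$. Applying (\ref{eq-reduce}) at each point, with a new and sufficiently small $\eta$, lowers the degree in $s$ by one with an arbitrarily small error. It adds one sensor per point and at most triples the number of points.

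After $n$ rounds the degree is zero, and there are at most $2\cdot3^n$ points and fewer sensors. Finally, replace each value $\varphi(x)$ by its average against a smooth bump concentrated near $x$, and change the overall sign.
\end{proof}

\subsection{Stabilization under gains that read part of the coefficient}

\begin{theorem}\label{th-pos}
Let $B>0$, $c\ge0$ and $a\in(0,1)$ satisfy $a^2(B+c)<\kappa$. There are an integer $m$ and a function $k_0\in L^2$ supported in $[0,a]$, depending only on $a$, $B+c$ and the type of boundary conditions, with the following property.

For every open interval $I$ with $a\in I\subset(0,1)$, and in either setting (A) or (P), there are an operator (\ref{eq-net}) and constants $\epsilon^*,M>0$ such that, for all $\lambda\in\Lambda$, every gain with
\[
\|k-k_0-\mathcal K(\lambda)\|_{L^2}\le\epsilon^*
\]
(and $q=0$ in the Neumann case) gives
\[
\|u(\cdot,t)\|_{L^2}\le Me^{-ct}\|u(\cdot,0)\|_{L^2},\qquad t\ge0 .
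\]
The closed loop is exponentially stable also when $c=0$. If $a^2(B+c)<\kappa_0$, then $k_0=0$.
\end{theorem}

\begin{proof}
The function $e^{ct}u$ solves the closed loop with coefficient $\lambda+c\in\Lambda_{B+c}$. Apply Lemma~\ref{lem-design} with the bound $B+c$, and then Lemma~\ref{lem-approx} with $\epsilon=\delta/3$. The sensor values of $\lambda+c$ and of $\lambda$ differ by constants, so the resulting operator has the form (\ref{eq-net}) as a function of $\lambda$. Since $|\varphi_{\lambda+c}|\le C\varpi$,
\[
|\Delta_{\lambda+c}-D_{\lambda+c}|\le(\delta/3+C\epsilon^*)\,\varpi\qquad\text{on }\HH .
\]
With $\epsilon^*=\delta/(3C)$ we get $|\Delta_{\lambda+c}|\ge\delta\varpi/3$. The gains in question are uniformly bounded in $L^2$, so Lemma~\ref{lem-stab} applies.
\end{proof}

Because of the tolerance $\epsilon^*$, the $b_i$ and $t_i$ may be replaced by sufficiently accurate neural networks.

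\section{Reaction-diffusion equation with an unread layer}\label{sect-neg}
The next result shows that no knowledge of the plant on $[a,1]$ makes up for a strongly reactive layer $[0,a]$ that is not read. It holds in both the Dirichlet and the Neumann case.

\begin{theorem}\label{th-neg}
There are absolute constants $c_*>0$ and $\beta_*\ge1$ with the following property. Let $0<a\le1$ and $a\sqrt B\ge\beta_*$, and let $\lambda_0\in L^\infty(0,1)$ equal $B$ on $(0,a)$. For every gain there is a real Lipschitz function $h$, vanishing on $[a,1]$, with
\[
a^2\|h\|_\infty+a^3\|h'\|_\infty\le e^{-c_*a\sqrt B},
\]
such that the closed loop with coefficient $\lambda_0+h$ has an eigenvalue with positive real part.
\end{theorem}

The proof shows that a gain tolerating all these $h$ would act, at low frequency, as if the plant ended close to $x=0$. Each doubling of the frequency can move this apparent end only slightly, and the displacements have a small sum. This contradicts (\ref{eq-growth}). No bound on the gain is available, so all estimates must be independent of it.

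\subsection{Sensitivity of the characteristic function}
Rescale so that the layer is $(0,1)$ and the plant occupies $(0,L)$, with $L=1/a$. Then $\lambda_0=\beta^2$ on $(0,1)$, where $\beta=a\sqrt B$. Let $X$ be the space of complex Lipschitz functions on $[0,1]$ that vanish at $1$, extended by zero. We use the submultiplicative norm $\|f\|=\|f\|_\infty+\|f'\|_\infty$. Call $h\in X$ \emph{admissible} if it is real and $\|h\|\le\varepsilon:=e^{-c_*\beta}$.

From now on $s=\beta^2+z^2$, and we write $F_h(z)=\Delta_{\lambda_0+h}(s)$ and $F=F_0$. Assume, for a contradiction, that
\begin{equation}\label{eq-assume}
F_h(z)\ne0\qquad\text{for all admissible $h$ and all $z$ with }\Re z^2>-\beta^2 .
\end{equation}
The letter $C$ now denotes absolute constants, independent also of $c_*$ and $\beta$. At the end we choose $c_*$ small and then $\beta_*$ large. In particular, we may assume $\varepsilon\le1/72$ and $\beta\ge8$.

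Let $S_z(x)=\sinh(zx)/z$. On the layer, the unperturbed solution is $\phi_z=S_z$ (Dirichlet) or $\phi_z(x)=\cosh zx$ (Neumann). With $\xi=|\Re z|$ and $\gamma=\gamma(z)=\xi/|z|$,
\begin{equation}\label{eq-phi}
\gamma\,\phi_\xi(x)\le|\phi_z(x)|\le\phi_\xi(x).
\end{equation}
For $S_z$, this follows from $|\sinh zx|\ge\sinh\xi x$ and $S_z(x)=\int_0^x\cosh zy\,dy$. For $\cosh$, it follows from $|\cosh(u+iv)|^2=\cosh^2u-\sin^2v$ and $(u^2+v^2)\sin^2v\le v^2\cosh^2u$.

Given $g\in W^{2,\infty}(0,1)$, continue it in $C^1$ fashion by solving $g''=(s-\lambda_0)g$ on $(1,L)$, and apply $\Gamma$. The result has the form
\[
\Gamma_zg=A_1(z)g(1)+A_2(z)g'(1)-\int_0^1kg ,
\]
with $A_1,A_2$ entire and real on the real axis. The key consequence of the feedback being static is that
\begin{equation}\label{eq-static}
\Gamma_zg\ \text{ does not depend on $z$ if $g$ vanishes near }x=1 .
\end{equation}
Define
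\[
\psi_z(y)=A_1(z)S_z(1-y)+A_2(z)S_z'(1-y)-\int_y^1k(x)S_z(x-y)\,dx .
\]
If $g$ satisfies the boundary condition at $0$, variation of constants gives
\begin{equation}\label{eq-rep}
\Gamma_zg=g_*F(z)+\int_0^1(g''-z^2g)\,\psi_z\,dx,
\end{equation}
where $g_*=g'(0)$ (Dirichlet) or $g_*=g(0)$ (Neumann). Finally, let
\[
\LL_zf=\int_0^1f\phi_z\psi_z\,dx,\qquad N(z)=\sup\{|\LL_zf|:\ f\in X,\ \|f\|\le1\}.
\]
Taking real or imaginary parts, we find for each $z$ a real $f\in X$ with $\|f\|\le1$ and $|\LL_zf|\ge N(z)/3$. We call such an $f$ \emph{norming} at $z$.

\begin{lemma}\label{lem-sens}
For $h\in X$ with $\|h\|\le1$, for $0\le t\le1$ and for $\Re z\ne0$,
\[
|\partial_tF_{th}(z)+\LL_zh|\le12\,\gamma^{-2}\|h\|^2N(z).
\]
Consequently, $|F_h(z)-F(z)+\LL_zh|$ obeys the same bound.
\end{lemma}

\begin{proof}
On the layer, the solution for $\lambda_0+th$ is $\sum_{n\ge0}(-t)^nv_n$, where $v_0=\phi_z$ and $v_n(x)=\int_0^xS_z(x-y)h(y)v_{n-1}(y)dy$. For $y\le x$,
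\[
|S_z(x-y)|\,\phi_\xi(y)\le(x-y)\cosh(\xi(x-y))\,\phi_\xi(y)\le(x-y)\,\phi_\xi(x),
\]
and so $|v_n|\le(\|h\|/2)^n\phi_\xi$. For $n\ge1$, the quotient $v_n/\phi_z$ vanishes at $0$ and has derivative $\phi_z^{-2}\int_0^xhv_{n-1}\phi_z$. Since $\phi_\xi$ is nondecreasing, (\ref{eq-phi}) gives $\|v_n/\phi_z\|\le4\gamma^{-2}(\|h\|/2)^n$. By (\ref{eq-rep}),
\[
F_{th}=F+\sum_{n\ge0}(-t)^{n+1}\LL_z(hv_n/\phi_z).
\]
Differentiate in $t$ and use $\sum_{n\ge1}(n+1)2^{-n}=3$.
\end{proof}

\subsection{Sensitivity bounds that do not depend on the gain}
Let $\Sigma$ be the sector $|\arg z|\le\arcsin(1/4)$.

\begin{lemma}\label{lem-bounds}
Under assumption (\ref{eq-assume}), $F>0$ on $[0,\infty)$, and
\begin{align}
N(z)&\le54\,\varepsilon^{-1}\gamma^{-2}F(|z|)&&\text{if }\Re z\ne0,\label{eq-global}\\
N(z)&\le C\varepsilon^{-2}|F(z)|&&\text{if }|z|\le\beta/2\text{ or }z\in\Sigma.\label{eq-local}
\end{align}
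\end{lemma}

\begin{proof}
\emph{The real axis.} For admissible $h$, (\ref{eq-assume}) and (\ref{eq-growth}) give $F_h>0$ on $[0,\infty)$. Let $f$ be norming at $r>0$, with its sign chosen so that $\LL_rf\ge0$. By Lemma~\ref{lem-sens},
\[
0<F_{\varepsilon f}(r)\le F(r)-\big(\varepsilon/3-12\varepsilon^2\big)N(r)\le F(r)-\varepsilon N(r)/6 .
\]
Thus $N(r)\le6F(r)/\varepsilon$. Using the lemma again, and continuity at $r=0$, we obtain
\begin{equation}\label{eq-eight}
0<F_h(r)\le8F(r)\qquad\text{for all $r\ge0$ and all admissible }h .
\end{equation}

\emph{Proof of (\ref{eq-global}).} As a function of $w=z^2$, $F_h$ is real entire of order at most $1/2$, and its zeros lie in $\Re w<0$. Pairing conjugate factors in its Hadamard product shows that its Taylor coefficients are nonnegative. Hence $|F_h(z)|\le F_h(|z|)$. Take $h=\varepsilon\gamma^2f$ with $f$ norming at $z$. Lemma~\ref{lem-sens} and (\ref{eq-eight}) give
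\[
\varepsilon\gamma^2N(z)/6\le|F_h(z)-F(z)|\le9F(|z|).
\]

\emph{Proof of (\ref{eq-local}).} Take either $z_0=0$ and $\varrho=\beta/2$, or $z_0>0$ and $\varrho=z_0/4$. For $1\le r\le3/2$, let $\mathcal D_r$ be the closed disc with center $z_0$ and radius $r\varrho$. It lies in $\Re z^2>-\beta^2$, and the mean of $\log(1/\gamma)$ over its boundary is at most $\log2$. The discs $\mathcal D_1$ cover the set in (\ref{eq-local}). It therefore suffices to bound $m(1)$, where
\[
m(r)=\max\Big\{1,\ \max_{\mathcal D_r}N/|F|\Big\}<\infty .
\]

Let $1\le r<r+d\le3/2$, and let $h$ be admissible. The function $e_t=(\partial_tF_{th}+\LL_zh)/F$ is holomorphic near $\mathcal D_{r+d}$. Lemma~\ref{lem-sens} and the Poisson inequality for $\log|e_t|$ give, with an absolute constant $C_0>0$,
\[
|e_t|\le e^{C_0/d}\|h\|^2m(r+d)\qquad\text{on }\mathcal D_{r+d/2}.
\]
Take $h=\tau f$, where $f\in X$ is real, $\|f\|\le1$ and $\tau=\varepsilon e^{-C_0/d}m(r+d)^{-1/2}$. Then $|e_t|\le1/8$ on $\mathcal D_{r+d/2}$.

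Fix $z$ in that disc. The curve $t\mapsto F_{th}(z)/F(z)$, $0\le t\le1$, starts at $1$ and avoids $0$. Its velocity stays within $1/8$ of the constant $v=-\LL_zh/F(z)$. If $|v|\le1/2$, the curve stays in the right half-plane. Otherwise its component along $v$ is strictly increasing, so it meets the line through $0$ orthogonal to $v$ at most once. In both cases it misses a ray issuing from $0$. Hence the holomorphic logarithm
\[
W=\int_0^1\frac{\partial_tF_{th}}{F_{th}}\,dt\quad\text{of}\quad F_h/F
\]
satisfies $|\Im W|<2\pi$ on $\mathcal D_{r+d/2}$.

The gradient estimate for harmonic functions gives $|W'|\le C/(d\varrho)$ on $\mathcal D_r$, and $\Re W(z_0)\le\log8$ by (\ref{eq-eight}). Thus $|F_h/F|\le e^{C/d}$ on $\mathcal D_r$, and therefore $|v|\le|F_h/F|+9/8\le e^{C/d}$ there. Choosing $f$ norming at any given point of $\mathcal D_r$, we conclude that
\[
\log m(r)\le\tfrac12\log m(r+d)+\log(1/\varepsilon)+C/d .
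\]
Iterate this along $r_j=\frac32-\frac12(2/3)^j$, whose gaps are $d_j=\frac16(2/3)^j$. Since $\sum2^{-j}/d_j<\infty$ and $m(3/2)<\infty$, we get $\log m(1)\le2\log(1/\varepsilon)+C$.
\end{proof}

\subsection{Destabilization under an arbitrary gain}

\begin{proof}[Proof of Theorem~\ref{th-neg}]
We continue to assume (\ref{eq-assume}). For a scale $R\ge\beta/2$, put $\Omega=\Omega(R)=\log(R/\varepsilon)$, so that fixed powers of $R$ and $1/\varepsilon$ are bounded by $e^{C\Omega}$. We will propagate the growth condition
\[
\mathcal H(R,b):\qquad F(R)\le e^{b(R-\rho)}F(\rho)\quad\text{for all }0\le\rho\le R/10 .
\]

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. At scale $R$, and for $1/50\le b\le1/2$, let
\[
\chi_b(x)=\chi(R(x-b)),\qquad G_b(z)=\Gamma_z(\chi_b\phi_z).
\]
Thus $G_b$ is the contribution to $F$ of the part of the plant to the right of $b$. By (\ref{eq-rep}), $G_b(z)=\int_0^1f_z\psi_z$, where $f_z=\chi_b''\phi_z+2\chi_b'\phi_z'$ is supported in $[b,b+1/R]$.

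For $|z|\le4R$ and $1/50\le x\le1$, the formulas for $\phi_z$ and (\ref{eq-phi}) give
\begin{equation}\label{eq-elem}
|\phi_z^{(j)}(x)|\le R^Ce^{\xi x}\quad(0\le j\le3),\qquad|\phi_z(x)|\ge R^{-C}\gamma\,e^{\xi x}.
\end{equation}
Writing $\int f_z\psi_\zeta=\LL_\zeta(f_z/\phi_\zeta)$, we deduce, for $|z|,|\zeta|\le4R$ and $\Re\zeta\ne0$,
\begin{equation}\label{eq-cross}
\Big|\int_0^1f_z\psi_\zeta\,dx\Big|\le R^C\gamma(\zeta)^{-2}e^{b(|\Re z|-|\Re\zeta|)}N(\zeta).
\end{equation}

\emph{Step 1: the outer contribution is small at low frequency.} Fix $0\le\rho\le R/10$. The function $H(\zeta)=\int f_\rho\psi_\zeta$ is entire, and $H(\rho)=G_b(\rho)$. On the circle $|\zeta|=R$, the normalized Poisson kernel at $\rho$ lies between $9/11$ and $11/9$. The means of $|\Re\zeta|$ and $\log(1/\gamma)$ over that circle are $2R/\pi$ and $\log2$. So the Poisson integral of $|\Re\zeta|$ at $\rho$ is at least $18R/(11\pi)>R/2$, and that of $\log(1/\gamma)$ is bounded. The Poisson inequality for $\log|H|$, with (\ref{eq-cross}) and (\ref{eq-global}), gives
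\begin{equation}\label{eq-G1}
|G_b(\rho)|\le e^{C\Omega-2bR/5}F(R).
\end{equation}
When $R=\beta/2$, we can apply it to $\log|H/F|$ instead and use (\ref{eq-local}). This gives
\begin{equation}\label{eq-G2}
|G_b(\rho)|\le e^{C\Omega-2bR/5}F(\rho)\qquad(R=\beta/2).
\end{equation}

\emph{Step 2: smallness controls growth at the next scale.} We claim that, for a large absolute constant $C_1$,
\begin{equation}\label{eq-stepA}
|G_b|\le e^{-C_1\Omega}F\ \text{ on }[0,R/10]\quad\Longrightarrow\quad\mathcal H(2R,\ b+C_1\Omega/R).
\end{equation}
By (\ref{eq-cross}) and (\ref{eq-local}), the holomorphic function $G_b/F$ is bounded by $e^{C\Omega}$ on $\Sigma\cap\{|z|\le4R\}$. Slit the interior of this region along $[R/20,R/10]$. By scale invariance, the harmonic measure of the slit at the point $2R$ is an absolute constant $\vartheta>0$. The two-constants theorem~\cite{Ra} bounds $|G_b/F|$ at $2R$ by $e^{(1-\vartheta)C\Omega-\vartheta C_1\Omega}$, which is at most $1/2$ if $C_1$ is large.

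The function $g=(1-\chi_b)\phi_{2R}$ vanishes near $1$, and $g_*=1$. For $0\le\rho\le R/5$, (\ref{eq-static}) and (\ref{eq-rep}) give
\[
\tfrac12F(2R)\le F(2R)-G_b(2R)=\Gamma_{2R}\,g=\Gamma_\rho\,g=F(\rho)+\LL_\rho\Big(\frac{g''-\rho^2g}{\phi_\rho}\Big).
\]
Here $g''-\rho^2g=(4R^2-\rho^2)(1-\chi_b)\phi_{2R}-f_{2R}$. For real $r\ge0$, the function $\tilde\phi_r=\phi_r/x^\nu$ satisfies $e^{rx}/(2+2r)\le\tilde\phi_r\le e^{rx}$ and $|\tilde\phi_r'|\le r\tilde\phi_r$ on $[0,1]$. Together with (\ref{eq-elem}), this shows that the argument of $\LL_\rho$ has norm at most $R^Ce^{b(2R-\rho)}$. By (\ref{eq-local}),
\[
F(2R)\le e^{C\Omega+b(2R-\rho)}F(\rho),
\]
with $C$ independent of $C_1$. Since $2R-\rho\ge R$, this proves (\ref{eq-stepA}).

\emph{Step 3: controlled growth gives smallness slightly further right.} Suppose that $\mathcal H(R,b)$ holds and that $1/50\le b\le b'\le1/10$. For $0\le\rho\le R/10$, write
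\[
G_{b'}(\rho)=G_{1/2}(\rho)+\Gamma_\rho\,g,\qquad g=(\chi_{b'}-\chi_{1/2})\phi_\rho .
\]
By (\ref{eq-G1}) and $\mathcal H(R,b)$, the first term is at most $e^{C\Omega-R/10}F(\rho)$ in modulus. The function $g$ is supported in $[b',3/4]$, so (\ref{eq-static}), (\ref{eq-rep}), (\ref{eq-elem}) and (\ref{eq-local}) give
\[
|\Gamma_\rho\,g|=|\Gamma_R\,g|=\Big|\LL_R\Big(\frac{g''-R^2g}{\phi_R}\Big)\Big|\le e^{C\Omega-b'(R-\rho)}F(R)\le e^{C\Omega-(b'-b)(R-\rho)}F(\rho).
\]
Hence $|G_{b'}|\le e^{C\Omega-(b'-b)R/2}F$ on $[0,R/10]$. If $b'-b$ is a sufficiently large absolute multiple of $\Omega/R$, then (\ref{eq-stepA}) applies at $b'$. We obtain an absolute constant $C_2\ge C_1$ such that
\begin{equation}\label{eq-induct}
\mathcal H(R,b)\ \Longrightarrow\ \mathcal H(2R,\ b+C_2\Omega/R),\qquad\text{provided }\ \tfrac1{50}\le b\le\tfrac1{10}-C_2\Omega/R .
\end{equation}

\emph{Step 4: iteration.} Let $R_j=2^{j-1}\beta$ for $j\ge0$. Then
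\[
\sum_{j\ge0}\frac{\Omega(R_j)}{R_j}=4c_*+\frac{4\log\beta}{\beta},
\]
and we can make this sum as small as we wish by choosing $c_*$ and then $\beta_*$. We require two things of this choice. First, (\ref{eq-G2}) with $b=1/50$ should imply the hypothesis of (\ref{eq-stepA}) at $R=R_0$. Second, all the numbers
\[
b_j=\frac1{50}+C_2\sum_{i<j}\frac{\Omega(R_i)}{R_i}
\]
should be at most $1/10$. Then (\ref{eq-stepA}) gives $\mathcal H(R_1,b_1)$, and (\ref{eq-induct}) gives $\mathcal H(R_j,b_j)$ for every $j\ge1$. Taking $\rho=0$, we get $F(R_j)\le e^{R_j/10}F(0)$. But $R^{-1}\log F(R)\to L\ge1$ by (\ref{eq-growth}). This contradiction refutes (\ref{eq-assume}), and undoing the scaling proves the theorem.
\end{proof}

\subsection{The threshold for an arbitrary set}

\begin{theorem}\label{th-main}
In each of the cases (\ref{eq-D}) and (\ref{eq-N}), the constant (\ref{eq-kappa}) satisfies $\kappa_0\le\kappa<\infty$. For every measurable $E\subset[0,1]$ of positive measure,
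\[
B^*(E)=\frac{\kappa}{(\essinf E)^2},
\]
with the convention $\kappa/0=\infty$. In particular, $E$ suffices for every bound $B$ if and only if $|E\cap[0,\eta]|>0$ for all $\eta>0$. In that case it also suffices for every decay rate.
\end{theorem}

\begin{proof}
Suppose that $(a,B)$ is feasible, rescaled so that $L=1$. Apply Theorem~\ref{th-neg} to its gain, with $\lambda_0=\beta_*^2/a^2$ on $(0,a)$ and $\lambda_0=0$ on $(a,1)$. The destabilizing coefficient vanishes on $(a,1)$ and is bounded by $(\beta_*^2+1)/a^2$. Hence $a^2B<\beta_*^2+1$, and $\kappa$ is finite.

Let $a_E=\essinf E<1$. If $a_E^2(B+c)<\kappa$, then $E$ has a density point $a\in(0,1)$ with $a^2(B+c)<\kappa$. Theorem~\ref{th-pos} in setting (A) gives an operator on $\Lambda_B$ that reads only $E$ and stabilizes with rate $c$.

Conversely, let $a_E>0$, and suppose that a stabilizing operator on $\Lambda_B$ reads only $E$. The gain that it assigns to $\lambda=0$ stabilizes every $\lambda\in\Lambda_B$ vanishing on $(a_E,1)$. So $(a_E,B)$ is feasible, and $a_E^2B\le\kappa$.
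\end{proof}

The same length scale governs point sensors on compact classes. Let $B\ge\beta_*^2$, and consider the coefficients with $\|\lambda\|_\infty\le2B$ and Lipschitz constant at most $B^{3/2}$. By Theorem~\ref{th-pos}, finitely many sensors near any point $a\in(0,1)$ with $a<\sqrt{\kappa_0/(2B)}$ suffice for this class. By Theorem~\ref{th-neg} with $\lambda_0\equiv B$ and $a=\beta_*/\sqrt B$, every DeepONet without a sensor in $[0,\beta_*/\sqrt B)$ fails on it, regardless of its size or training.

\section{Conclusion}\label{sect-concl}
For static linear feedback of the two reaction-diffusion plants, the coefficient bound that can be handled from a set of positive measure depends only on how close that set comes to the uncontrolled end. For the hyperbolic PIDE, the coefficient is needed almost everywhere if all bounds are to be handled.

The value of $\kappa$ remains open. The numerically optimized single-mode gain reported in~\cite{KK} indicates that $\kappa>1.4\pi^2$ in the Dirichlet case, whereas our upper bound is not explicit. It would also be useful to know the least number of point sensors, and how the threshold changes when the norm of the gain is constrained. Finally, the same question can be asked for the $2\times2$ hyperbolic system of~\cite{VK} and for observer gains.

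\begin{thebibliography}{99}
\bibitem{Lu} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence}, 3:218--229, 2021.
\bibitem{BSK} L. Bhan, Y. Shi and M. Krstic. Neural operators for bypassing gain and control computations in PDE backstepping. arXiv:2302.14265.
\bibitem{KBS} M. Krstic, L. Bhan and Y. Shi. Neural operators of backstepping controller and observer gain functions for reaction-diffusion PDEs. arXiv:2303.10506.
\bibitem{VK} R. Vazquez and M. Krstic. Gain-only neural operators for PDE backstepping. arXiv:2403.19344.
\bibitem{BKS} L. Bhan, M. Krstic and Y. Shi. Rapid Fredholm stabilization of the Kuramoto--Sivashinsky equation with unrestricted, spatially-varying anti-diffusion. arXiv:2610.08764.
\bibitem{SK} A. Smyshlyaev and M. Krstic. Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. \emph{IEEE Trans. Automat. Control}, 49:2185--2202, 2004.
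\bibitem{SKbook} A. Smyshlyaev and M. Krstic. \emph{Adaptive Control of Parabolic PDEs}. Princeton University Press, 2010.
\bibitem{KK} I. Karafyllis and M. Krstic. Small-gain-based boundary feedback design for global exponential stabilization of 1-D semilinear parabolic PDEs. arXiv:1809.04039.
\bibitem{TB} J. S. Thorp and B. R. Barmish. On guaranteed stability of uncertain linear systems via linear control. \emph{J. Optim. Theory Appl.}, 35, 1981.
\bibitem{Kw} H. Kwakernaak. A condition for robust stabilizability. \emph{Systems Control Lett.}, 2, 1982.
\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon. Motion planning for the heat equation. \emph{Int. J. Robust Nonlinear Control}, 10:629--643, 2000.
\bibitem{SF} A. Selivanov and E. Fridman. Sampled-data implementation of derivative-dependent control using artificial delays. \emph{IEEE Trans. Automat. Control}, 63, 2018.
\bibitem{KT} P. P. Khargonekar and A. Tannenbaum. Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Trans. Automat. Control}, 30:1005--1013, 1985.
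\bibitem{PT} J. P\"oschel and E. Trubowitz. \emph{Inverse Spectral Theory}. Academic Press, 1987.
\bibitem{Ra} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}
\end{document}
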